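# A Short Proof of the Atemporal Characterization of Causal Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Breese (1994) showed that causes are causally independent exactly when, for every ordering, their effect can be assembled from their individual effects by nested two-argument functions. Their proof uses induction on the number of causes and a factorization over two blocks of variables. In this paper, we give a direct proof that needs neither. Both directions come from one equation, and the only thing to check is that two inputs with the same individual effect are interchangeable. The proof is constructive and allows arbitrary sets of states. We also show by example that two conventions of the original argument cannot be dropped.

## 1 Introduction

When many causes bear on one effect in a belief network, the conditional probability table for the effect is too large to assess or to use. Models such as the noisy-or avoid this problem by treating the causes one at a time. We can describe such a model temporally, by saying how the effect changes as each cause is introduced [Heckerman, 1993]. We can also describe it atemporally, by saying what each cause does alone and how these contributions combine [Srinivas, 1993].

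Heckerman and Breese (1994, Theorem 1) connected the two descriptions. They later discussed the use of such models in assessment and inference [Heckerman and Breese, 1996]. Zhang and Poole (1996) took an atemporal form, with one commutative and associative operator, as their definition. We know of no proof of the equivalence other than the original.

In this paper, we give a simpler proof. We keep one idea of Heckerman and Breese, which is to move a cause to the front of the ordering. We use it to show that the temporal update function already is the atemporal combination function, once its first argument is relabeled. Section 2 states the hypotheses, Section 3 proves the theorem, and Section 4 shows that two broader readings of its statement are false.

## 2 The Temporal Representation of Causal Independence

Let $c_1,\ldots,c_n$ be the causes of an effect $e$. The variables may have finitely or infinitely many states. Each cause has a *distinguished* state, typically "off." We *introduce* a cause by moving it from that state to its actual state, which may be the same.

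For $S\subseteq\{1,\ldots,n\}$, let $e_S$ be the effect when just the causes indexed by $S$ have been introduced. We write $e_0=e_\emptyset$ and $e=e_{\{1,\ldots,n\}}$, and call $e'_j=e_{\{j\}}$ the *individual effect* of $c_j$. Given an ordering $\sigma$ whose $i$th index is $\sigma i$, we write
$$e_{\sigma i}=e_{\{\sigma 1,\ldots,\sigma i\}},\qquad e_{\sigma 0}=e_0 .$$
In particular, $e_{\sigma 1}=e'_{\sigma 1}$ and $e_{\sigma n}=e$.

Heckerman's temporal condition concerns a change in a single cause. It says that the new effect is independent of the remaining causes, given the old effect and the old and new states of that cause. Heckerman and Breese express the condition by one chain-shaped network for each ordering, in which
$$\bigl(e_{\sigma i}\perp \{c_k: k\ne\sigma i\},\,e_{\sigma 0},\ldots,e_{\sigma,i-2}\ \bigm|\ c_{\sigma i},\,e_{\sigma,i-1}\bigr).\tag{1}$$

For their theorem, they place the uncertainty of these networks in *mechanism* variables $\epsilon_1,\ldots,\epsilon_n$, one for each cause. The mechanisms are independent of one another and of the causes. We call $x_j=(c_j,\epsilon_j)$ the $j$th *input*. The inputs are logically independent: every combination of their states is allowed, and an equation between variables must hold for every such combination. In this representation, the causes are *causally independent with respect to* $e$ if, for every ordering $\sigma$, there are functions $h_{\sigma i}$ with
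$$e_{\sigma i}=h_{\sigma i}(x_{\sigma i},\,e_{\sigma,i-1}),\qquad i=1,\ldots,n.\tag{2}$$
We call Equation 2 the *chain* for $\sigma$. It implies Assertion 1, because the earlier effects are functions of $e_0$ and the earlier inputs, and $\epsilon_{\sigma i}$ is independent of these and of the causes, taken jointly.

These are the hypotheses of the original proof. Equation 2 is Figure 3a of Heckerman and Breese, and they introduce their theorem as the passage from that figure, for all orderings, to the atemporal form. Their Equation 8 uses the same effect and the same mechanisms in two orderings, and their next sentence invokes logical independence.

## 3 The Atemporal Representation of Causal Independence

In this section, we show that each input in Equation 2 can be replaced by its individual effect. The following is Theorem 1 of Heckerman and Breese, with their Equations 2 and 4 written as one.

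**Theorem 1** *Suppose that $e_0$ is a constant. Then $c_1,\ldots,c_n$ are causally independent with respect to $e$ if and only if, for every ordering $\sigma$, there are functions $g_{\sigma i}$ and $f_{\sigma i}$ with*
$$e'_{\sigma i}=g_{\sigma i}(c_{\sigma i},\epsilon_{\sigma i}),\qquad i=1,\ldots,n,\tag{3}$$
$$e_{\sigma i}=f_{\sigma i}(e'_{\sigma i},\,e_{\sigma,i-1}),\qquad i=2,\ldots,n.\tag{4}$$

**Proof:** Both directions use the equation
$$h_{\sigma i}(u,b)=f_{\sigma i}\bigl(g_{\sigma i}(u),\,b\bigr).\tag{5}$$

For $\Leftarrow$, let Equation 5 define $h_{\sigma i}$ for $i\ge2$, and put $h_{\sigma 1}(u,b)=g_{\sigma 1}(u)$. Equations 3 and 4 then give Equation 2.

For $\Rightarrow$, fix $\sigma$ and $i$, and let $\rho$ be $\sigma$ with its $i$th index moved to the front. Then $e_{\rho 1}=e'_{\sigma i}$ and $e_{\rho i}=e_{\sigma i}$. Because $e_0$ is a constant, $g_{\sigma i}(u)=h_{\rho 1}(u,e_0)$ satisfies Equation 3.

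For $i\ge 2$, let Equation 5 define $f_{\sigma i}$, where $u$ ranges over the states of $x_{\sigma i}$ and $b$ over the values that $e_{\sigma,i-1}$ attains. Elsewhere, put $f_{\sigma i}=e_0$. To see that this definition is unambiguous, suppose that $g_{\sigma i}(u)=g_{\sigma i}(v)$. Fix states of $x_{\sigma 1},\ldots,x_{\sigma,i-1}$ that produce $e_{\sigma,i-1}=b$. Now run the first $i$ steps of the chain for $\rho$, once with $x_{\sigma i}=u$ and once with $x_{\sigma i}=v$. The two runs agree after the first step and receive the same inputs thereafter, so they give the same value of $e_{\rho i}=e_{\sigma i}$. By the chain for $\sigma$, this says that
$$h_{\sigma i}(u,b)=h_{\sigma i}(v,b),$$
as required. Substituting Equations 5 and 3 into Equation 2 gives Equation 4. $\square$

Applying Equation 4 repeatedly, we obtain the nested decomposition of Heckerman and Breese:
$$e=f_{\sigma n}\Bigl(e'_{\sigma n},\,f_{\sigma,n-1}\bigl(e'_{\sigma,n-1},\ldots f_{\sigma 2}(e'_{\sigma 2},e'_{\sigma 1})\ldots\bigr)\Bigr).$$

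The proof also tells us what the functions are. If $r(a)$ is any state of $x_{\sigma i}$ with individual effect $a$, then for every attainable $b$,
$$f_{\sigma i}(a,b)=h_{\sigma i}(r(a),b).\tag{6}$$
That is, the table for $f_{\sigma i}$ is the table for $h_{\sigma i}$ with one row kept for each individual effect. In the noisy-or model, for example, $e_0=0$ and $h((c,\epsilon),b)=(c\wedge\epsilon)\vee b$. Thus $g(c,\epsilon)=c\wedge\epsilon$, and the choice $r(a)=(a,1)$ gives $f(a,b)=a\vee b$.

Let us compare the two proofs. For $n+1$ causes, Heckerman and Breese apply the theorem to the first $n$, move the last cause to the front, and collapse the new chain into a function of $2n+1$ arguments. They then have two expressions for $e$, each summarizing a different block of variables, and conclude that $e$ is a function of the two summaries. That step is correct, but they justify it only informally. It is a factorization over disjoint blocks, of the kind that Ashenhurst (1959) studied for switching functions, and verifying it requires varying each block in turn.

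The proof above varies a single input. The other block needs no argument, because Equation 2 already depends on it only through $e_{\sigma,i-1}$. Each $f_{\sigma i}$ is obtained separately, so no induction hypothesis is needed either.

The remaining technique is standard: we define a function on representatives and check that the choice does not matter. Marichal and Teheux (2014) study the interchangeability of arguments that have equal values under the name *preassociativity*. They also obtain factorizations by choosing preimages, as in Equation 6.

Like the original, Theorem 1 asks for no regularity of the functions. If the state spaces are standard Borel and the $h_{\sigma i}$ are Borel, we can obtain Borel combination functions by averaging in Equation 6. Identify the states of $e$ with a Borel subset of $[0,1]$, let $K(a,\cdot)$ be a regular conditional distribution of $x_{\sigma i}$ given $e'_{\sigma i}=a$, and put
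$$\bar f_{\sigma i}(a,b)=\int h_{\sigma i}(u,b)\,K(a,du),$$
replacing any value that is not a state of $e$ by $e_0$. This function is Borel. For almost every $a$, the measure $K(a,\cdot)$ is concentrated on $\{u: g_{\sigma i}(u)=a\}$, where the integrand equals $f_{\sigma i}(a,b)$ for every attainable $b$. Hence $\bar f_{\sigma i}$ satisfies Equation 4 with probability one.

## 4 Causal Independence and Conditional Independence

Heckerman and Breese treat the temporal condition, the networks of Assertion 1, and the chains of Equation 2 as interchangeable. Passing from the first to the last, however, adopts two conventions. A cause keeps its mechanism in every ordering, and the transitions considered are those that introduce a cause. One might hope for a stronger theorem that uses the temporal condition alone. The following examples show that each direction would then fail. In both, the causes are binary, with distinguished state 0.

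1. **The mechanisms must be shared among orderings.** Let $\omega$ be a fair bit, independent of the causes, and suppose that at all times
$$e=c_1+c_2+c_1c_2\,\omega .$$
Then $e_0=0$ and $e'_j=c_j$. Because $c_1+c_2=\min(e,2)$, the effect and either cause determine the other cause. The temporal condition therefore holds for every transition. Assertion 1 also holds, because $e_{\sigma 1}=c_{\sigma 1}$. Each ordering even has a chain of its own, in which $\omega$ is the mechanism of whichever cause comes second. Yet when both causes are on, $e'_1=e'_2=1$, whereas $e$ is 2 or 3 with equal probability. So Equation 4 fails, even in distribution.

2. **The transitions must be restricted.** The model $e=c_1\vee c_2$ satisfies Equations 3 and 4. Let $c_2$ be a fair bit that is held fixed while $c_1$ moves from 1 back to 0. The old effect is 1, and the new effect is $c_2$. Thus the new effect is not independent of $c_2$ given the old effect and the transition, and the temporal condition fails for this transition.

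## 5 Conclusions

We have given a direct proof of the characterization of Heckerman and Breese, in both directions and under the hypotheses of the original argument. Any cause can be introduced first, so it acts only through its individual effect. Merging the inputs that share an individual effect then turns each temporal update function into an atemporal combination function.
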